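# Bilevel Location and Pricing: Poly-APX-Completeness in Dimension Three and Approximation in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the bilevel location and pricing problems with uniform, mill, and discriminatory pricing, which are known to be Poly-APX-complete for general metrics. We prove that they remain Poly-APX-complete in three-dimensional Euclidean space with equal opening costs. Unless P = NP, they cannot be approximated there within $m^{1/2-\varepsilon}$, where $m$ is the number of customers. Neither the exponent nor the dimension can be improved. For arbitrary transportation costs, we give polynomial algorithms with ratio $O(\sqrt m)$ for uniform and discriminatory pricing and $O(\sqrt m\log m)$ for mill pricing. In the Euclidean plane and on networks excluding a fixed minor, these ratios become $O(1)$ and $O(\log m)$, and all three problems have quasipolynomial approximation schemes. Euclidean distances that fit within a budget are assumed rational. Without this assumption, the guarantees in the plane hold up to an arbitrarily small additive error.

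**Keywords:** *bilevel problem, location, pricing, Poly-APX-completeness, approximation ratio, Euclidean space, minor-free network, quasipolynomial approximation scheme*

## INTRODUCTION

The revenue of a facility depends on its location, on its price, and on the other facilities available to its customers. Location and prices are therefore best chosen together, with the response of the customers forming the lower level of a bilevel problem. The standard pricing strategies are uniform, mill, and discriminatory pricing [16]. Panin and Plyasunov [19] proved that all three resulting problems are Poly-APX-complete, even under the triangle inequality, and gave algorithms with ratio $n$, the number of possible locations. In [20] they extended the study to other location rules and to trilevel models. The metrics in [19] encode arbitrary graphs. This leaves open whether the difficulty persists for physical distances or road networks, and what the best ratio is in terms of the number $m$ of customers.

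Several related models have been studied. With discriminatory pricing we obtain the maximum facility location problem, for which [14] gives guarantees depending on the structure of an optimal solution. With a fixed uniform price we obtain maximum profit coverage [2]. Exact algorithms for uniform pricing with free placement in the plane appear in [5], and parameterized algorithms for prizes minus costs on planar graphs appear in [18]. The approximation scheme for planar facility location [11] minimizes total cost. It gives no relative guarantee for profit, which can be much smaller than both revenue and cost.

We strengthen the completeness theorem of [19] and determine its limits.

- All three problems are Poly-APX-complete in three-dimensional Euclidean space with equal opening costs. Unless P = NP, the ratios $n^{1-\varepsilon}$ and $m^{1/2-\varepsilon}$ are unattainable there (Theorem 1).
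- For arbitrary costs, the ratio $8\sqrt m+1$ is attainable for uniform and discriminatory pricing, and $O(\sqrt m\log m)$ for mill pricing. In the plane and on planar networks, the same algorithms have ratios $25$ and $O(\log m)$ (Theorem 2 and Corollary 2).
- In the plane and on a given network excluding a fixed minor, all three problems have deterministic quasipolynomial approximation schemes (Theorem 3).

In the Euclidean statements, distances that fit within a budget are assumed rational. For uniform and discriminatory pricing, the order $\sqrt m$ alone can also be derived from algorithms for combinatorial auctions with demand queries [6]. That approach does not give the geometric bounds. It also does not cover mill pricing, where opening a cheap facility can lower the total revenue.

Our reduction combines the gadget of [19] with the classical fact that any two of a set of points on the moment curve lie on an empty sphere (see [13]). Theorem 2 adapts the rounding method for geometric packing of [8, 12], using Clarkson–Shor sampling [10] and the fractional local ratio technique [3]. Theorem 3 follows the pattern of [1, 21], in which a sample of the optimal solution determines a separator. Bonnet and Chang [7] recently obtained a quasipolynomial scheme for weighted independent set in graphs excluding an induced minor. These results concern a fixed family of conflicts, whereas the customers of a facility depend on the whole solution.

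Section 1 states the problems. Section 2 contains the lower bounds, Section 3 the polynomial algorithms, and Section 4 the approximation scheme.

## 1. STATEMENTS OF THE PROBLEMS

A manufacturer opens facilities and announces prices. Each customer then selects an open facility with the least sum of price and transportation cost, and buys one unit if this sum is within his budget. As in [19], the game is cooperative: ties are resolved in favor of the higher price. We use the following notation:

$I=\{1,\dots,n\}$ is the set of possible locations;

$J=\{1,\dots,m\}$ is the set of customers;

$b_j\ge0$ is the budget of customer $j$;

$c_{ij}\ge0$ is his transportation cost to location $i$;

$f_i\ge0$ is the cost of opening facility $i$.

The Boolean variable $y_i$ indicates that facility $i$ is open, and $x_{ij}$ indicates that it serves customer $j$. The problem with discriminatory pricing (LDP) is

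$$\sum_{i\in I}\sum_{j\in J}p_{ij}x_{ij}-\sum_{i\in I}f_iy_i\to\max_{p,x,y},\qquad p_{ij}\ge0,\quad y_i\in\{0,1\},$$

where $x$ is an optimal solution of the lower-level problem

$$\sum_{i\in I}\sum_{j\in J}(b_j-c_{ij}-p_{ij})x_{ij}\to\max_x,\qquad \sum_{i\in I}x_{ij}\le1,\quad x_{ij}\le y_i,\quad x_{ij}\in\{0,1\}.$$

Requiring $p_{ij}=p_i$ gives the problem with mill pricing (LMP). Requiring $p_{ij}=p$ gives the problem with uniform pricing (LUP). The data are rational, and OPT denotes the optimal profit.

An input is *$d$-dimensional* if the locations and customers are given as points of $\mathbb Q^d$ and the $c_{ij}$ are Euclidean distances. To stay within rational arithmetic, we require $c_{ij}$ to be rational whenever $c_{ij}\le b_j$. Larger distances never affect a purchase.

An input is *on a network* $H$ if $H$ is a given connected graph with nonnegative edge lengths, the locations and customers are at its vertices, and the $c_{ij}$ are shortest-path distances.

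The *profit of a facility* is its revenue minus its opening cost. Closing a facility does not reduce the revenue of any other. Hence some optimal solution has only facilities of positive profit, and we call such a solution *reduced*.

Let $S$ be the greatest profit obtainable with at most one open facility. It is computable in polynomial time, since only prices of the form $b_j-c_{ij}$ need be examined. No facility has profit above $S$ in any solution, so

$$S\le \mathrm{OPT}\le nS.$$

This is the reason, given in [19], that the problems belong to Poly-APX. In the algorithms we assume $S>0$, since otherwise the empty solution is optimal.

For a set $X$ of vertices of a graph, $N[X]$ consists of $X$ and its neighbors. For a vector $y$, we write $y(X)=\sum_{a\in X}y_a$.

## 2. COMPUTATIONAL COMPLEXITY

We use AP-reducibility as defined in [19]. Given an input and a number $r>1$, the reduction builds an input of the target problem. It then converts any $r$-approximate solution of that input into a $(1+\alpha(r-1))$-approximate solution of the original one. Here $\alpha$ is a constant, and the time is polynomial in $r$ and the lengths of the arguments.

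As in [19], completeness is inherited from the maximum independent set problem (MIS) [4]. The paper [4] works with PTAS-reducibility. Our reduction is both an AP-reduction and a PTAS-reduction, so it transfers completeness in either sense. We also use the following theorem of Zuckerman [24]: for every $\varepsilon>0$, it is NP-hard to approximate MIS on $n$-vertex graphs within $n^{1-\varepsilon}$.

**Theorem 1.** *The* MIS *problem* AP-*reduces with $\alpha=1$ to each of* LDP, LMP, *and* LUP *restricted to three-dimensional inputs with equal opening costs. Thus these restrictions are* Poly-APX-*complete. Unless* P = NP, *they have no polynomial algorithm with ratio $n^{1-\varepsilon}$ or $m^{1/2-\varepsilon}$ for any fixed $\varepsilon>0$.*

**Proof.** Let $G$ be a graph on $\{1,\dots,n\}$ with $n\ge2$. A *representation* of $G$ in dimension $d$ consists of distinct points $u_1,\dots,u_n\in\mathbb Q^d$ and, for each edge $e=\{i,k\}$, a center $z_e\in\mathbb Q^d$ and a rational radius $\rho_e$ such that

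$$|z_e-u_i|=|z_e-u_k|=\rho_e<|z_e-u_l|,\qquad l\ne i,k.$$

**Lemma 1.** *From a representation of $G$ in dimension $d$, one can construct in polynomial time a $d$-dimensional input with $n$ locations, at most $n^2$ customers, and equal opening costs. Under each pricing strategy, its optimum is the independence number of $G$, and every solution yields in polynomial time an independent set of size at least its profit.*

**Proof.** Each difference $|z_e-u_l|^2-\rho_e^2$ with $l\notin e$ is a positive rational of polynomial bit length. After scaling by an integer of polynomial bit length, we may therefore assume that

$$|z_e-u_l|>\rho_e+1\quad(l\notin e),\qquad |u_i-u_l|>1\quad(l\ne i).$$

Put location $i$ at $u_i$, with $f_i=n-1$. Put $n-\deg i$ customers with budget $1$ at $u_i$. For each edge $e$, put one customer with budget $\rho_e+1$ at $z_e$. There are $n^2-|E(G)|$ customers in total.

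Exactly $n$ customers can reach facility $i$ within their budgets: those at $u_i$ and those of the edges incident to $i$. Their distances to $u_i$ are rational, and each can pay at most $1$. So the profit of facility $i$ is at most $1$, and it is positive only if the facility serves all $n$ of them. The facilities of positive profit thus form an independent set, whose size is at least the total profit. Conversely, opening an independent set with all prices equal to $1$ gives profit equal to its size. Lemma 1 is proved. □

**Lemma 2.** *A representation of any graph in dimension three can be found in polynomial time.*

**Proof.** Put $u(t)=(t,t^2,t^3)$ and $u_i=u(i)$. Fix an edge $\{i,k\}$, put $s=i+k$, and consider

$$\Phi(t)=(t-i)^2(t-k)^2\bigl((t+s)^2+2s^2-2ik+1\bigr).$$

Expanding gives $\Phi(t)=t^6+t^4+\alpha_3t^3+\alpha_2t^2+\alpha_1t+\alpha_0$ with integer coefficients. For $z=-\frac12(\alpha_1,\alpha_2-1,\alpha_3)$, the difference $\Phi(t)-|u(t)-z|^2$ is constant. Since $\Phi(i)=0$, we obtain

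$$\Phi(l)=|u_l-z|^2-|u_i-z|^2.$$

Moreover, $\Phi(k)=0$, and $\Phi(l)\ge1$ for all integers $l\ne i,k$. Thus $z$ is a suitable center, except that the radius may be irrational.

To correct this, put

$$v=z-u_i,\qquad d_l=u_l-u_i,\qquad q_l=|d_l|^2d_k-|d_k|^2d_l.$$

Then $\Phi(l)=|d_l|^2-2v\cdot d_l$, and consequently

$$2v\cdot d_k=|d_k|^2\ge1,\qquad 2v\cdot q_l=|d_k|^2\Phi(l)\ge1\quad(l\ne i,k).$$

All these vectors have length $n^{O(1)}$. So there is an absolute constant $C$ such that every unit vector $\xi$ within $n^{-C}$ of $v/|v|$ satisfies $\xi\cdot d_k>0$ and $\xi\cdot q_l>0$ for $l\ne i,k$. A rational unit vector with this property is obtained by rounding the stereographic coordinates of $v/|v|$, projected from the farther pole, to $O(\log n)$ bits. Put

$$\rho_e=\frac{|d_k|^2}{2\,\xi\cdot d_k},\qquad z_e=u_i+\rho_e\xi .$$

Both are rational, and

$$|u_l-z_e|^2-\rho_e^2=|d_l|^2-2\rho_e\,\xi\cdot d_l=\frac{\xi\cdot q_l}{\xi\cdot d_k}.$$

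This is zero for $l=i,k$ and positive otherwise. Lemma 2 is proved. □

Together, the lemmas give a reduction that preserves the optimum and does not worsen the approximation ratio. Since $m\le n^2$, both lower bounds follow from [24]. Theorem 1 is proved. □

**Corollary 1.** *The* LDP, LMP, *and* LUP *problems are* NP-*hard on two-dimensional inputs with equal opening costs.*

**Proof.** MIS is NP-hard on planar graphs of maximum degree three [15]. Such a graph can be drawn in polynomial time on an integer grid of polynomial size, with edges as internally disjoint grid paths [22]. Subdivide each edge at its interior grid points. If their number is odd, also subdivide it at the midpoint of one unit segment. Each pair of new vertices on an edge increases the independence number by exactly one. The closed disk having an edge of the new graph as a diameter contains no third vertex, so Lemma 1 applies. □

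## 3. APPROXIMATE ALGORITHMS

We first describe the three problems in common terms. An *offer* is a pair $a=(i,p)$ with $i\in I$ and $p\ge0$. Put $f_a=f_i$ and $c_{aj}=c_{ij}+p$. The offer is *affordable* to customer $j$ if $c_{aj}\le b_j$.

Given a finite set $\mathcal A$ of offers, number them in order of nonincreasing price. Write $a\prec_j a'$ if $c_{aj}<c_{a'j}$, or if these costs are equal and $a$ has the smaller number.

Define the payment $r_{aj}$ to be zero for unaffordable offers. For affordable offers, put $r_{aj}=p$ in LMP and LUP. In LDP we use only the offers $(i,0)$ and put $r_{aj}=b_j-c_{ij}$. For $a\in F\subseteq\mathcal A$, let

$$\pi_a(F)=\sum_{j:\ a\text{ is }\prec_j\text{-first in }F}r_{aj}-f_a,\qquad g(F)=\sum_{a\in F}\pi_a(F).$$

Clearly,

$$\pi_a(F')\ge\pi_a(F)\qquad\text{for }a\in F'\subseteq F.\tag{1}$$

Every $F$ yields a solution of profit at least $g(F)$, as follows.

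- In LMP, keep only the cheapest offer at each location.
- In LDP, set $p_{ij}=\max\{b_j-c_{ij},0\}$. Here $\mathrm{OPT}=\max g$.
- In LUP, we take $\mathcal A=I\times\{p\}$. Here $\mathrm{OPT}=\max g$ for one of the at most $nm$ prices $p=b_j-c_{ij}\ge0$, because the price can be raised until some buyer exhausts his budget. Our algorithms try all these prices.

Consider any list of $\nu$ offers, with arbitrary prices and with repetitions allowed. Define a graph $\Gamma$ on its positions. Two positions are adjacent if, for some customer, both have strictly smaller cost than every other entry of the list. Say that the input has *density at most* $D$, where $D\ge1$, if every such graph has at most $D\nu$ edges.

The same bound then holds when costs are compared by $\prec_j$. Indeed, adding tiny increments to the prices, increasing with the number of the offer, turns $\prec_j$ into strict inequality.

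On a network, define $c_{av}$ and $\prec_v$ for every vertex $v$ as for a customer at $v$. We have

$$a\prec_v a'\ \Longrightarrow\ a\prec_{v'}a'\quad\text{for every }v'\text{ on a shortest path from }v\text{ to the location of }a.\tag{2}$$

This holds because moving from $v$ to $v'$ lowers the cost of $a$ by the distance traveled, and lowers the cost of $a'$ by at most that amount.

**Lemma 3.** (a) *Every input has density at most $\sqrt m$.*

(b) *Suppose that every simple minor of $H$ has at most $\mu$ edges per vertex, where $\mu\ge1$. Then an input on $H$ has density at most $\mu$, even with a customer at every vertex.*

(c) *Two-dimensional inputs have density at most $3$.*

**Proof.** (a) Each customer creates at most one edge, so $\Gamma$ has at most $\min\{m,\nu^2\}\le\nu\sqrt m$ edges.

(b) Perturb the prices of the entries so that there are no ties at any vertex. A small enough perturbation preserves all edges of $\Gamma$. The *cell* of an entry is the set of vertices at which it is first. By (2), nonempty cells are connected.

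Suppose that $a$ has an empty cell, and let $a'$ be first at the location of $a$. By (2), $a'$ precedes $a$ at every vertex. So $a$ has no neighbor in $\Gamma$ other than $a'$.

Now suppose that $a$ and $a'$ have nonempty cells and are first and second at a vertex $v$. On a shortest path from $v$ to the location of $a'$, the entry $a'$ precedes all others except possibly $a$. This path therefore lies in the union of the two cells. It starts in one and ends in the other, so the cells are adjacent in $H$.

Thus the entries with nonempty cells induce a minor of $H$, and all other entries have degree at most one. This gives at most $\mu\nu$ edges.

(c) Draw all segments joining locations to customers, merge overlaps, and place vertices at all endpoints and crossings. We obtain a planar network of polynomial size whose Euclidean edge lengths realize the distances $c_{ij}$. The proof of (b) applies to real lengths, with $\mu=3$. Lemma 3 is proved. □

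For networks without a $K_h$ minor, one can take $\mu=O(h\sqrt{\log h})$ [23].

**Lemma 4.** *Suppose that the density is at most $D$. Let $K\in\{1,2\}$ and $y\in[0,1]^{\mathcal A}$. Let $B_j$ be the shortest initial segment of the offers affordable to $j$, in the order $\prec_j$, with $y(B_j)\ge K$. If there is no such segment, let $B_j$ contain all offers affordable to $j$. Then one can find in polynomial time a set $F$ with*

$$(8KD+1)\,g(F)\ \ge\ \sum_{j\in J}\sum_{a\in B_j}r_{aj}y_a-\sum_{a\in\mathcal A}f_ay_a.\tag{3}$$

**Proof.** Say that two distinct offers *conflict* if they lie in a common $B_j$. Put

$$\theta_a=\sum_{j:\,a\in B_j}r_{aj}-f_a,\qquad \lambda=8KD+1.$$

The right-hand side of (3) equals $\sum_a\theta_ay_a$. If $F$ has no conflicts and $a\in F\cap B_j$, then $a$ is first in $F$ for customer $j$. Hence $g(F)\ge\theta(F)$. It suffices to find a conflict-free $F$ with $\lambda\theta(F)\ge\sum_a\theta_ay_a$.

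Take a nonempty set $A$ of offers with positive $y_a$. Sample each $a\in A$ independently with probability $y_a/(2K)$. Suppose that $a,a'\in A\cap B_j$ and $a\prec_j a'$. The offers preceding $a'$ have total $y$-value less than $K$. So, with probability at least $y_ay_{a'}/(8K^2)$, both $a$ and $a'$ are sampled and no other predecessor of $a'$ is sampled. In that event they are adjacent in the graph $\Gamma$ of the sample.

The expected number of edges of $\Gamma$ is at most $Dy(A)/(2K)$. Therefore,

$$\sum_{\{a,a'\}\subseteq A\text{ in conflict}}y_ay_{a'}\le4KD\,y(A).$$

By averaging, some $a\in A$ satisfies $y(N[a])\le\lambda$ in the conflict graph on $A$.

Now proceed recursively, for arbitrary weights $\theta$. Discard the offers with $y_a=0$ or $\theta_a\le0$, which does not decrease $\sum\theta_ay_a$. If none remain, return the empty set. Otherwise choose $a$ minimizing $y(N[a])$. Subtract $\theta_a$ from all weights in $N[a]$ to obtain $\theta'$, and find $F'$ recursively for $\theta'$ on the offers other than $a$. Let $F=F'\cup\{a\}$ if this set is conflict-free, and $F=F'$ otherwise. In both cases $F$ meets $N[a]$. By induction,

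$$\lambda\theta(F)\ge\lambda\theta'(F')+\lambda\theta_a\ge\sum_{a'}\theta'_{a'}y_{a'}+\theta_a\,y(N[a])=\sum_{a'}\theta_{a'}y_{a'}.$$

Lemma 4 is proved. □

**Theorem 2.** *On inputs of density at most $D$, there are deterministic polynomial algorithms with ratio $8D+1$ for* LDP *and* LUP, *and with ratio $(16D+1)(\lceil\log_2m\rceil+1)$ for* LMP. *The algorithms need not know $D$.*

**Proof.** Consider the linear program

$$\sum_{a,j}r_{aj}x_{aj}-\sum_af_ay_a\to\max,\qquad\sum_ax_{aj}\le1,\quad0\le x_{aj}\le y_a,\quad 0\le y_a\le1,\tag{4}$$

where $x_{aj}$ is defined only for affordable pairs. We apply Lemma 4 to an optimal $y$. The right-hand side of (3) is at least the value of the program whenever

$$\sum_ar_{aj}x_{aj}\le\sum_{a\in B_j}r_{aj}y_a,\qquad j\in J.\tag{5}$$

This inequality is immediate if $B_j$ contains every affordable offer with positive $y_a$.

For LDP and LUP, take $K=1$. The payments do not increase along $\prec_j$. For fixed $y$, the left-hand side of (5) is therefore maximized by filling the unit demand of $j$ in this order, which uses only $B_j$. So (5) holds. Since (4) is a relaxation of the maximization of $g$, the ratio is $8D+1$.

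For LMP, put $L=\lceil\log_2m\rceil$. Divide the facilities of a reduced optimal solution into groups by price.

*Prices at most $S/2^L$.* The total revenue of this group is at most $S$.

*Prices in $(P,2P]$, where $P=S/2^t$ and $1\le t\le L$.* Let $\mathcal A$ consist of the offers $(i,p)$ in this price range with $p=2P$ or $p=b_j-c_{ij}$ for some $j$. For each facility in the group, raise its price until it reaches $2P$ or exhausts the budget of one of its customers. Keeping the old assignment gives a feasible point of (4) whose value is at least the profit of the group.

Take $K=2$. If $y(B_j)\ge2$, the right-hand side of (5) is at least $2P$ and the left-hand side is at most $2P$. Otherwise $B_j$ contains all affordable offers. So Lemma 4 recovers at least a $1/(16D+1)$ fraction of the profit of the group.

*Prices above $S$.* A facility in this group serves every customer who can afford it. Otherwise, if it alone were open, it would gain a payment exceeding $S$ on top of its positive profit, contrary to the definition of $S$. Raise its price until one of these customers exhausts his budget. The set of customers who can afford it does not change.

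Let $\mathcal A$ consist of the offers $(i,b_j-c_{ij})$ with price above $S$. Add to (4) the constraints $x_{aj}=y_a$ for all affordable pairs. The new program has a feasible point whose value is at least the profit of the group. In any feasible point, the offers affordable to $j$ have total $y$-value at most $1$. Thus, for $K=1$, the set $B_j$ contains all of them with positive $y_a$. Lemma 4 recovers at least a $1/(8D+1)$ fraction of the profit of the group.

Return the best of these $L+1$ solutions and the solution of profit $S$. If its profit is $W$, then

$$\mathrm{OPT}\le W+L(16D+1)W+(8D+1)W\le(16D+1)(L+1)W.$$

Theorem 2 is proved. □

Lemma 3 now gives

**Corollary 2.** *The following ratios are attainable in polynomial time.*

| Inputs | LDP and LUP | LMP |
|---|---|---|
| arbitrary | $8\sqrt m+1$ | $(16\sqrt m+1)(\lceil\log_2m\rceil+1)$ |
| on networks without a $K_h$ minor | $O(h\sqrt{\log h})$ | $O(h\sqrt{\log h}\,\log 2m)$ |
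| two-dimensional or on planar networks | $25$ | $49(\lceil\log_2m\rceil+1)$ |

**Corollary 3.** *Assume that* P ≠ NP. *For each pricing strategy, the exponent $1/2$ in Theorem 1 cannot be increased, and three is the least dimension in which* MIS AP-*reduces to the problem.*

**Proof.** The first claim follows from the first row of the table. An AP-reduction to two-dimensional inputs, applied with $r$ a sufficiently large multiple of the logarithm of the input length, would approximate MIS within a logarithmic factor. This contradicts [24]. □

## 4. AN APPROXIMATION SCHEME

We first show that prices can be rounded and distances perturbed at small cost. The idea of giving larger discounts on higher prices is standard in algorithmic pricing (see [9]).

**Lemma 5.** *Let $\tau>0$ and $|c_{ij}-c'_{ij}|\le\tau$ for all $i,j$. Under each pricing strategy, a solution for $c$ can be converted into a solution for $c'$ with loss of profit at most $4nm\tau$. For* LMP, *the new prices are multiples of $\tau$, and the price at each retained facility falls by at most $4n\tau$.*

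**Proof.** For LUP, lower the price by $\tau$, or close all facilities if the price is below $\tau$. For LDP, lower each buyer's price at his facility by $\tau$, stopping at zero, and make all his other prices prohibitive. In both cases the loss is at most $m\tau$.

For LMP, close the facilities with price below $4n\tau$. Each of their customers paid less than $4n\tau$. Number the remaining facilities $1,2,\dots$ in order of nondecreasing price, and put

$$p'_i=\tau(\lfloor p_i/\tau\rfloor-3i)\ge0.$$

The discount $p_i-p_i'$ lies in $[3i\tau,(3i+1)\tau)$. A former customer of facility $i$ can still afford it. For $k<i$, the discount at $i$ exceeds that at $k$ by more than $2\tau$, so he now strictly prefers $i$ to $k$. Hence he buys at some $k\ge i$ and pays $p'_k\ge p_k-4n\tau\ge p_i-4n\tau$. Lemma 5 is proved. □

Next we need a separator for intersection graphs. Its proof samples paths along a subdivided complete graph, an idea used by Korhonen and Lokshtanov [17], and then applies the usual ball-growing argument. Throughout, $h\ge3$ is fixed, and implicit constants may depend on $h$.

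**Lemma 6.** *Let $G$ be the intersection graph of $\nu\ge1$ nonempty connected vertex sets in a graph $H$ without a $K_h$ minor, and let $k\ge1$ be an integer. In time polynomial in $\nu$ and $k$, one can find a set $X\subseteq V(G)$ of size $O(k^2\log^3 2\nu)$ and pairwise disjoint sets $Z_1,\dots,Z_k\subseteq V(G)$ such that, for every $t$, each component of $G-N[X]-Z_t$ has at most $11\nu/12$ vertices.*

**Proof.** Put

$$\ell=k(\lfloor\log_2\nu\rfloor+1),\qquad\gamma=\frac1{6h^4(\ell+1)},\qquad q=h+\binom h2.$$

*Construction of $X$.* Start with $X=\varnothing$. In round $t$, look for a ball $C_t$ of radius $\ell$ in the graph $G-N[X]$ with more than $2\nu/3$ vertices. Stop if there is none. For each $a\in C_t$, fix a path $P_t(a)$ in this ball from its center to $a$, with at most $\ell+1$ vertices.

Call a vertex $x$ of $G$ *$t$-popular* if $N[x]$ meets $P_t(a)$ for more than $\gamma\nu$ vertices $a$. By averaging, for any nonempty set of $t$-popular vertices, one path meets the closed neighborhoods of at least a $\gamma$ fraction of them. Greedily choose at most $\lceil\gamma^{-1}\ln2\nu\rceil$ paths that together meet the closed neighborhoods of all $t$-popular vertices. Add the vertices of these paths to $X$. No later ball then contains a $t$-popular vertex.

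We claim that fewer than $q$ rounds are completed, which gives the bound on $|X|$. Suppose otherwise. Identify $1,\dots,q$ with the vertices of the graph $Q$ obtained by subdividing every edge of $K_h$ once. For each edge $e=\{t,t'\}$ of $Q$, independently choose $a_e$ uniformly from $C_t\cap C_{t'}$. This intersection has more than $\nu/3$ elements. Consider the $2h(h-1)$ paths $P_t(a_e)$ with $t\in e$.

Take two of them, $P_t(a_e)$ and $P_{t'}(a_{e'})$, with $t<t'$ and $e\ne e'$. Condition on $a_{e'}$. The second path has at most $\ell+1$ vertices, none of them $t$-popular. So the probability that the paths share a vertex or are joined by an edge is less than $3\gamma(\ell+1)=1/(2h^4)$. There are fewer than $2h^4$ such pairs. Hence, for some choice of the $a_e$, none of these events occurs.

For this choice, let $U_t\subseteq V(H)$ be the union of the sets corresponding to the vertices of the paths $P_t(a_e)$ with $e\ni t$. Each $U_t$ is connected. Two distinct sets $U_t$ and $U_{t'}$ intersect exactly when $t$ and $t'$ are adjacent in $Q$.

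In particular, the $h$ sets of the original vertices of $K_h$ are pairwise disjoint. The sets of the subdividing vertices are also pairwise disjoint, and each meets exactly two of the former sets. Inside each of the latter sets, take a shortest path joining those two. This gives a $K_h$ minor of $H$, a contradiction.

*Construction of $Z_1,\dots,Z_k$.* In $G'=G-N[X]$, every ball of radius $\ell$ has at most $2\nu/3$ vertices. If $G'$ has at most $11\nu/12$ vertices, take all $Z_t$ empty.

Otherwise start with $Y=\varnothing$. At each stage, let $U$ be the set of vertices of $G'$ at distance greater than $k$ from $Y$. While $|Y|<\nu/12$, choose $v\in U$ and the least $r\in\{0,k,2k,\dots\}$ such that the balls of $G'$ satisfy

$$|B(v,r+k)\cap U|\le2|B(v,r)\cap U|,$$

and add $B(v,r)\cap U$ to $Y$. The count more than doubles at every smaller value of $r$, so $r+k\le\ell$.

Only vertices of $B(v,r+k)$ leave $U$ in this step. Thus $U$ loses at most twice as many vertices as $Y$ gains, and in particular it is nonempty whenever a step is required. Before the last step, $U$ has lost fewer than $\nu/6$ vertices. In the last step, it loses at most $2\nu/3$. At the end, both $Y$ and $U$ have at least $\nu/12$ vertices.

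Let $Z_t$ consist of the vertices at distance exactly $t$ from $Y$ in $G'$. Every component of $G'-Z_t$ misses $Y$ or misses $U$. Lemma 6 is proved. □

**Lemma 7.** *Given an input on a network without a $K_h$ minor, a set $\mathcal A$ of $M\ge2$ offers, and $\varepsilon\in(0,1)$, one can find $F\subseteq\mathcal A$ with $g(F)\ge(1-\varepsilon)\max g$. The time is $\exp(O(\varepsilon^{-4}\log^{10}M))$ times a polynomial in the input length.*

**Proof.** Let $D=O(1)$ be the density bound of Lemma 3(b). Put

$$T=\lfloor\log_{12/11}M\rfloor+1,\qquad\delta=\varepsilon/T,\qquad k=\lceil3/\delta\rceil.$$

Let $\sigma=O(k^2\log^3M)$ bound $|X|$ in Lemma 6 for all $\nu\le M$, and put

$$\beta=\frac{\delta}{3\sigma},\qquad s_2=\lceil\beta^{-1}\ln4M\rceil,\qquad s_1=\lceil12Ds_2/\delta\rceil.$$

*The algorithm.* For disjoint $R,A\subseteq\mathcal A$, the procedure $\mathrm{Solve}(R,A)$ returns a subset of $A$. The set $R$ contains the offers already selected. If $A$ is empty, the procedure returns the empty set. Otherwise it examines all the following choices.

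1. Choose $R_1\subseteq A$ with $|R_1|\le s_1$, and put $R'=R\cup R_1$. For $a\in A\setminus R_1$, define its *region* as the set of network vertices $v$ such that $a\prec_v a'$ for all $a'\in R'$. By (2), nonempty regions are connected. Let $G$ be their intersection graph, with the corresponding offers as vertices.
2. Choose $X_0\subseteq V(G)$ with $|X_0|\le s_2$. Apply Lemma 6 to $G'=G-N[X_0]$ to obtain $X,Z_1,\dots,Z_k$. If $G'$ is empty, take all these sets empty.
3. Choose $t\le k$. Let $A_1,A_2,\dots$ be the components of $G'-N[X]-Z_t$. Form the candidate
$$F=R_1\cup\bigcup_u\mathrm{Solve}(R',A_u).$$

Among these candidates and the empty set, the procedure returns one maximizing $g(R\cup F)$. The algorithm outputs $\mathrm{Solve}(\varnothing,\mathcal A)$.

Since $|A_u|\le11|A|/12$, the recursion has depth at most $T$. Each call makes $M^{O(s_1)}$ further calls, and $s_1=O(\varepsilon^{-4}\log^8M)$. This gives the stated time.

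A customer lies in the regions of at most one component $A_u$. An offer whose region does not contain him cannot displace his choice from $R'$. Consequently, for arbitrary $F_u\subseteq A_u$,

$$g\Bigl(R'\cup\bigcup_uF_u\Bigr)-g(R')=\sum_u\bigl(g(R'\cup F_u)-g(R')\bigr).\tag{6}$$

*Existence of a good choice.* Let $O$ be a maximizer of $g$ of least cardinality. By (1), the weights $w_a=\pi_a(O)$ are positive for $a\in O$. Put $w_a=0$ outside $O$. Suppose that $R\subseteq O$ and $W=w(A)>0$. We show that some choice in steps 1–3 satisfies

$$R_1\subseteq O,\qquad w(R_1)+\sum_uw(A_u)\ge(1-\delta)W.\tag{7}$$

Draw offers independently from $A$ with probabilities $w_a/W$. The first $s_1$ draws form $R_1$, and the next $s_2$ form $R_2$. Every offer of $O$ is first in $O$ for some customer. Since $R'\subseteq O$, every offer of $(O\cap A)\setminus R_1$ has a nonempty region. Hence $w(R_1)+w(V(G))=W$, and $X_0=R_2\setminus R_1$ is a subset of $V(G)$.

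Make one more independent draw $o$, and fix one draw $a$ among those forming $R_2$. Suppose that $a$ and $o$ are vertices of $G$ with intersecting regions, where $a=o$ is allowed. Then some network vertex prefers both to all of $R_1$. Their positions are therefore adjacent in the graph $\Gamma$ of the list consisting of the first $s_1$ draws, $a$, and $o$. By symmetry and Lemma 3(b), this has probability at most

$$\frac{D(s_1+2)}{\binom{s_1+2}{2}}=\frac{2D}{s_1+1}.$$

Summing over the $s_2$ draws gives

$$\mathbb E\,w(N[X_0])=W\Pr\bigl(o\in N[X_0]\bigr)\le\delta W/6.$$

So $w(N[X_0])\le\delta W/3$ with probability at least $1/2$.

Now condition on $R_1$. A vertex $a$ of $G$ with $w(N[a])>\beta W$ remains in $G'$ only if $R_2$ misses $N[a]$. This has probability at most $e^{-\beta s_2}\le1/(4M)$. Thus, with probability at least $3/4$, no such vertex remains.

Fix an outcome with both properties. Then $w(N[X])\le\sigma\beta W=\delta W/3$. Since the $Z_t$ are disjoint, one of them has weight at most $W/k\le\delta W/3$. This proves (7).

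*The guarantee.* We prove the following by induction on $e=0,\dots,T$. If $R\subseteq O$ and $|A|<(12/11)^e$, then there is $F^*\subseteq O\cap A$ with

$$w(F^*)\ge(1-e\delta)w(A),\qquad g(R\cup\mathrm{Solve}(R,A))\ge g(R\cup F^*).$$

If $w(A)=0$, which includes the case $e=0$, take $F^*=\varnothing$. Otherwise take a choice satisfying (7). Apply the induction hypothesis to each pair $(R',A_u)$ to obtain $F_u^*$, and put $F^*=R_1\cup\bigcup_uF^*_u$. The first inequality follows from (7). The second follows by applying (6) to the returned sets and to the sets $F^*_u$.

For $R=\varnothing$, $A=\mathcal A$, and $e=T$, property (1) now gives

$$g(\mathrm{Solve}(\varnothing,\mathcal A))\ge g(F^*)\ge w(F^*)\ge(1-\varepsilon)g(O).$$

Lemma 7 is proved. □

**Theorem 3.** *Fix $h$. On two-dimensional inputs and on networks without a $K_h$ minor, each of* LDP, LMP, *and* LUP *has a deterministic algorithm which, given $\varepsilon\in(0,1)$, finds a solution of profit at least $(1-\varepsilon)\mathrm{OPT}$. Its time is $\exp(O(\varepsilon^{-4}\log^{10}(2nm/\varepsilon)))$ times a polynomial in the input length.*

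**Proof.** First consider networks. For LDP, apply Lemma 7 directly. For LUP, apply it for each of the at most $nm$ candidate prices. The case of a single offer is trivial.

For LMP, put $\tau=\varepsilon S/(8nm)$. Let $\mathcal A$ consist of the offers $(i,p)$ such that $p$ is a nonnegative multiple of $\tau$ and

$$|p-f_i/t|\le S\qquad\text{for some }t\in\{1,\dots,m\}.$$

There are $O(n^2m^2/\varepsilon)$ such offers.

If facility $i$ serves $t$ customers in a reduced optimal solution, then $0<tp_i-f_i\le S$. Hence $f_i/t<p_i\le f_i/t+S$. Apply Lemma 5 to this solution with $c'=c$. Since $4n\tau\le S$, the new solution uses only offers of $\mathcal A$. Its profit is at least $\mathrm{OPT}-\varepsilon S/2\ge(1-\varepsilon/2)\mathrm{OPT}$. It remains to apply Lemma 7 with accuracy $\varepsilon/2$.

For a two-dimensional input, take the planar network from the proof of Lemma 3(c). Round its edge lengths up to rationals so that every distance changes by at most $\tau=\varepsilon S/(16nm)$. By Lemma 5, the optimum falls by at most $\varepsilon S/4$. Solve the network problem with accuracy $\varepsilon/2$, and use Lemma 5 again to return to the original distances. The total loss is at most $\varepsilon\,\mathrm{OPT}/2+\varepsilon S/2\le\varepsilon\,\mathrm{OPT}$. Theorem 3 is proved. □

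The last step also covers arbitrary rational points in the plane, with no rationality condition on the distances. Given $\eta>0$, round the network with $\tau=\eta/(8nm)$. The guarantees of Corollary 2 and Theorem 3 then hold up to an additive error $\eta$, and the time grows by a factor polynomial in $\log(1/\eta)$.

A quasipolynomial scheme for an APX-hard problem would put NP in quasipolynomial time. Thus we obtain

**Corollary 4.** *Unless every problem in* NP *is solvable in quasipolynomial time, none of* LDP, LMP, *and* LUP *is* APX-*hard on two-dimensional inputs or on networks excluding a fixed minor.*

## CONCLUSION

Under each of the three pricing strategies, Poly-APX-completeness already holds in three-dimensional Euclidean space with equal opening costs. If P ≠ NP, this is the least dimension in which it holds with respect to AP-reducibility, and the best polynomial-time ratio for general inputs has exponent exactly $1/2$ in the number of customers. On two-dimensional inputs and on networks excluding a fixed minor, the profit can be approximated to any fixed relative accuracy in quasipolynomial time.

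Two questions are not settled here. The first is whether the scheme of Theorem 3 can be made polynomial. The second is whether mill pricing admits a constant ratio in polynomial time in the plane, as the other two strategies do.
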